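# Eliciting Kemeny Rankings from a Finite Electorate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many anonymous pairwise comparisons can be saved, when eliciting a Kemeny ranking of $k$ alternatives, by knowing that the answers come from $n$ voters with linear preferences. The target is a Kemeny score within $\varepsilon\binom k2$ of the optimum.

For sampling with replacement, the sample complexity is $k\min\{\varepsilon^{-2},\,n^{3/2}/\varepsilon,\,n^2k\}$, up to one logarithmic factor. Without replacement, it is $k\min\{\varepsilon^{-2},\,n/\varepsilon,\,nk\}$ for non-adaptive algorithms, again up to logarithms. Adaptive algorithms cannot lower the middle term below $n^{3/4}/\varepsilon$, and they attain this value up to a factor $\log^2 n$ when $\varepsilon$ is very small and $k$ is very large. None of the middle terms can be attained by relying only on triangle inequalities.

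## 1 Introduction

A system that acts for a group often needs one ranking that represents the group's members. Kemeny's rule provides it by minimising the number of pairwise disagreements. With many alternatives, collecting complete ballots is expensive, so one would like to approximate the rule from a few comparisons.

George and Dimitrakakis (2024) model this task as a dueling bandit problem. A query names two alternatives, and a random voter, drawn with or without replacement, reports which one she prefers. Their model has two features that general dueling bandits lack: there are only $n$ voters, and each holds a linear order. We ask what these features are worth, and at which accuracy they start to matter.

### 1.1 Contributions and Related Work

A lower bound in this model needs hard matrices that are induced by exactly $n$ voters. Constructing profiles from pairs of almost opposite voters goes back to McGarvey (1953) and Erdős and Moser (1964). We combine this device with blocky matrices (Hambardzumyan et al. 2023) and Kashin representations (Lyubarskii and Vershynin 2010).

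**Contribution 1:** In Section 3 we realise large families of margin matrices exactly, for even and odd $n$.

For additive error $\varepsilon\binom k2$, George and Dimitrakakis use $O(k^2\log k/\varepsilon^2)$ samples with replacement. Without replacement they use $O(k^2\min\{n,\log k/\varepsilon^2\})$, an improvement from about $\varepsilon=n^{-1/2}$ on. A known VC argument gives $O(k/\varepsilon^2)$ for arbitrary matrices; Ailon (2012, Section 2.3) states it with an extra logarithm. Ailon (2012) and Ailon et al. (2014) also obtain relative error guarantees for tournaments, with a worse dependence on $\varepsilon$. Much other work assumes that the *matrix* is stochastically transitive (see Bengs et al. 2021), which fails for general profiles. We know of no earlier bound that improves, for general profiles, on both $k/\varepsilon^2$ and determining every entry.

**Contribution 2:** In Section 4.1 we determine the sample complexity with replacement, for all sufficiently large $k$, $n$ and $1/\varepsilon$, up to a factor $\log\min\{k,1/\varepsilon\}$. The algorithm uses the difference estimator of survey sampling (Cassel et al. 1976), which also underlies doubly robust policy learning (Athey and Wager 2021).

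**Contribution 3:** In Section 4.2 we do the same for non-adaptive sampling without replacement. For $k\ge n$, even adaptive algorithms gain only a constant factor over $k/\varepsilon^2$ until $\varepsilon$ is about $1/n$.

George and Dimitrakakis also prune confidence intervals using triangle inequalities. In their experiments, adaptive sampling helps when there is no replacement.

**Contribution 4:** In Section 5 we show that such pruning cannot give the new rates. We also prove that adaptivity helps without replacement: in the high-accuracy limit, the optimal exponent of $n$ drops from $1$ to $3/4$.

All results concern samples and not running time. Computing Kemeny rankings is NP-hard already for three voters (Peters 2026).

## 2 Voters and Samples

A profile of $n$ linear orders on $[k]$ has a *preference matrix* $Q$, where $q_{ij}$ is the fraction of voters who prefer $i$ to $j$. Let $\mathcal P(k,n)$ be the set of these matrices. We identify $Q$ with its entries on the $K=\binom k2$ pairs $e=(i,j)$ with $i<j$. For a ranking $\sigma$, put $\sigma_{ij}=1$ if $i$ is above $j$, and $\sigma_{ij}=-1$ otherwise. The Kemeny score is

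$$\mathrm{KS}(Q,\sigma)=\frac K2-\sum_e\sigma_e\Big(q_e-\frac12\Big).$$

This is defined for every real vector $Q$. Its minimisers are the *Kemeny rankings*, and the *regret* of a ranking is its score minus the minimum.

A *sample* of $e$ is the answer of a uniformly random voter, whose identity is not revealed. (If voters could be addressed by name, one could simply sort every ballot.) Without replacement, the voter is drawn from those not yet asked about $e$. Taking all $n$ samples is then a *poll*, and it reveals $q_e$.

An algorithm knows $k,n,\varepsilon$ and has a fixed sample budget. It is *$\varepsilon$-PAC* if, for every $Q\in\mathcal P(k,n)$, its output has regret at most $\varepsilon K$ with probability at least $2/3$. It is *non-adaptive* if it chooses the number of samples of each pair, possibly at random, before seeing any answer.

Sampling without replacement can simulate independent samples, and independent runs without replacement, at no extra cost. Keep $n$ slots for each pair, read slots at random, and fill a slot by a real sample when it is first read.

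Throughout, $k$, $n$ and $1/\varepsilon$ exceed a sufficiently large absolute constant, and $\lambda=\ln\min\{k,1/\varepsilon\}$. All implied constants, and those written $C$, are absolute. A ★ indicates that the proof is in the supplementary material.

## 3 Kemeny Scores and Preference Matrices

### 3.1 Estimating All Scores at Once

For a vector $D$ indexed by pairs, let

$$\|D\|_{\rm ord}=\max_\sigma\Big|\frac1K\sum_e\sigma_eD_e\Big|,\qquad \|D\|_1=\frac1K\sum_e|D_e|,\qquad \|D\|_2^2=\frac1K\sum_eD_e^2 .$$

If $\|\tilde Q-Q\|_{\rm ord}\le\varepsilon/2$, then every Kemeny ranking of $\tilde Q$ has regret at most $\varepsilon K$. The following is the standard VC bound in the form we need.

**Lemma 1 (★).** *Let $(e_u,Y_u)$, $u\le m$, be independent, where $e_u$ is a pair and $Y_u$ is real. Then*

$$\mathbb E\max_\sigma\Big|\sum_u\big(Y_u\sigma_{e_u}-\mathbb E[Y_u\sigma_{e_u}]\big)\Big|\le C\sqrt{k\sum_u\mathbb EY_u^2}.$$

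Fix a guess $\hat Q$, and take $m$ independent copies of $(e,Y)$ with $e$ uniform. Define

$$\tilde Q=\hat Q+\frac Km\sum_uY_u\mathbf 1_{e_u}.\tag{1}$$

Lemma 1 and the inequality $\|\cdot\|_{\rm ord}\le\|\cdot\|_1$ give

$$\mathbb E\|\tilde Q-Q\|_{\rm ord}\le C\sqrt{k\,\mathbb EY^2/m}+\mathbb E\big|\mathbb E[Y\mid e]-(q_e-\hat q_e)\big|.\tag{2}$$

Taking $\hat Q=0$ and letting $Y$ be a single sample recovers the bound $O(k/\varepsilon^2)$. To do better we need a good guess, and here we use that $Q$ comes from $n$ rankings.

**Lemma 2 (★).** *For $0<\xi\le1/2$, single samples of $O(nk\log(1/\xi)/\xi)$ uniformly random pairs yield a matrix $\hat Q\in\mathcal P(k,n)$ with $\|\hat Q-Q\|_2^2\le\xi$, with probability at least $0.9$.*

### 3.2 Profiles with Prescribed Margins

A 0/1 matrix is *blocky* if its support is a union of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. A *signed sum* has coefficients $\pm1$. Let $\kappa=\lfloor k/6\rfloor$.

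**Lemma 3 (★).** *There are disjoint sets $I,J$ of $\kappa$ alternatives and a matrix $Q^0\in\mathcal P(k,n)$, with entries within $3/(2n)$ of $1/2$, such that the following hold.*

1. *For every $\theta\in\{\pm1\}^I$, some Kemeny ranking $\sigma^\theta$ of $Q^0$ has $\sigma^\theta_{ij}=\theta_i$ for all $i\in I$ and $j\in J$.*
2. *For $M\in\mathbb Z^{I\times J}$, obtain $Q^M$ by adding $M_{ij}/n$ to $q^0_{ij}$ and subtracting it from $q^0_{ji}$. If $M$ is a signed sum of at most $n/3$ blocky matrices, then $Q^M\in\mathcal P(k,n)$.*

**Lemma 4 (★).** *Let $M$ be an integer matrix with $T$ columns.*

1. *If the absolute values in each row sum to at most $R$, then $M$ is a signed sum of at most $2R$ blocky matrices.*
2. *If each row has Euclidean length at most $R$, then $M$ is a signed sum of $O(R+T\log 2T)$ blocky matrices.*

By the second part, $n$ voters can give each alternative of $I$ about $n/\log n$ independently chosen margins of order $\sqrt n$. Reading the sign of one such margin takes a constant fraction of a poll.

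## 4 Sample Complexity of PAC Kemeny Rankings

Our upper bounds come from fitting a profile and then measuring the error of the fit precisely on a few pairs.

> **Algorithm 1: FitAndCorrect$(\xi,t)$**
> 1. Compute $\hat Q$ by Lemma 2.
> 2. Draw $m=\lceil Ck\xi/\varepsilon^2\rceil$ independent uniform pairs $e_u$.
> 3. Sample each $e_u$ $t$ times, and round the mean to the nearest multiple $\bar q_u$ of $1/n$.
> 4. Put $Y_u=\bar q_u-\hat q_{e_u}$ and return a Kemeny ranking of the matrix (1).

Up to logarithms, the two phases cost $nk/\xi$ and $tk\xi/\varepsilon^2$ samples. These balance at $k\sqrt{nt}/\varepsilon$. Determining an entry takes about $t=n^2$ samples with replacement and $t=n$ without.

All lower bounds come from one lemma. In its instances, each alternative of $I$ has about $s$ margins of size $g/n$, hidden among $T$ groups of opponents in one of $B$ blocks.

**Lemma 5 (★).** *There is an absolute constant $s_0$ with the following property. Let $s,T,g,B$ be reals with*

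$$s_0\le s\le T,\qquad 1\le g\le n/8,\qquad B\ge1,\qquad BT\le k,\qquad nBT\le g\sqrt s/\varepsilon,$$

*and suppose that*

$$sg\le n\qquad\text{or}\qquad\big(g\sqrt s\le n\ \text{ and }\ T\le n/\ln n\big).\tag{R}$$

*Put $\tau=(n/g)^2$ with replacement, and $\tau=\min\{n,(n/g)^2\}$ without. Then every non-adaptive $\varepsilon$-PAC algorithm needs $\Omega(kBT\tau)$ samples. If $B=1$, so does every adaptive one.*

*Without (R), the same holds for algorithms that are $\varepsilon$-PAC on all matrices whose entries are multiples of $1/n$ in $[1/3,2/3]$.*

### 4.1 Sampling With Replacement

**Proposition 1 (★).** *Let $F=k\min\{\varepsilon^{-2},\,n^{3/2}/\varepsilon,\,n^2k\}$. With replacement, every $\varepsilon$-PAC algorithm needs $\Omega(F)$ samples, and some non-adaptive $\varepsilon$-PAC algorithm uses $O(\lambda F)$.*

### 4.2 Sampling Without Replacement

**Proposition 2 (★).** *Without replacement:*

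1. *Some non-adaptive $\varepsilon$-PAC algorithm uses $O\big(k\min\{\varepsilon^{-2},\,n\sqrt\lambda/\varepsilon,\,nk\}\big)$ samples.*
2. *Every non-adaptive $\varepsilon$-PAC algorithm needs $\Omega\big(k\min\{\varepsilon^{-2},\,n/(\varepsilon\sqrt{\ln n}),\,nk\}\big)$ samples.*
3. *Every $\varepsilon$-PAC algorithm needs $\Omega\big(k\min\{\varepsilon^{-2},\,n^2/\ln n+n^{3/4}/\varepsilon,\,nk\}\big)$ samples.*

### 4.3 Comparison

Together with the $O(k/\varepsilon^2)$ bound, the two propositions locate the accuracy at which a finite electorate starts to help. This holds whether or not adaptivity is allowed.

**Corollary 1.** *For $k\ge n$, the optimal number of samples is as follows.*

| Sampling | $\Theta(k/\varepsilon^2)$ if | $o(k/\varepsilon^2)$ if |
|---|---|---|
| with replacement | $\varepsilon\ge n^{-3/2}$ | $\varepsilon=o(n^{-3/2}/\log n)$ |
| without replacement | $\varepsilon\ge\sqrt{\ln n}/n$ | $\varepsilon=o(n^{-1}/\sqrt{\log n})$ |

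Below these thresholds the saving can be polynomial. For fixed $n$ and $\varepsilon=k^{-1/2}$, the earlier bounds are of order $k^2$ or more, while the truth is $k^{3/2}$ up to a logarithm.

## 5 Pruning and Adaptive Sampling

### 5.1 Limits of Pruning

George and Dimitrakakis list three properties of preference matrices:

- The entries are multiples of $1/n$, with $q_{ij}+q_{ji}=1$.
- The triangle inequality $q_{il}+q_{lj}\ge q_{ij}$ holds.
- Borda scores are bounded: $\sum_{i\in A}\sum_{j\ne i}q_{ij}\le|A|(k-\frac{|A|+1}2)$ for all $A\subseteq[k]$. (Their statement has an extra factor $1/n$, which must be dropped.)

The third property follows from the first, and the second holds whenever all entries lie in $[1/3,2/3]$. Hence the last part of Lemma 5 applies.

**Proposition 3 (★).** *An adaptive algorithm that is $\varepsilon$-PAC on all matrices with these three properties needs $\Omega(k\min\{\varepsilon^{-2},n^2k\})$ samples with replacement, and $\Omega(k\min\{\varepsilon^{-2},nk\})$ without.*

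### 5.2 An Adaptive Sampling Strategy

The exponent $3/4$ in Proposition 2 cannot be increased.

**Proposition 4 (★).** *There is an absolute constant $C$ such that, for $\varepsilon\le2^{-Cn}$ and $k\ge\varepsilon^{-Cn}$, some adaptive $\varepsilon$-PAC algorithm uses $O(n^{3/4}k\log^2n/\varepsilon)$ samples without replacement.*

In this range, all algorithms need $\Omega(n^{3/4}k/\varepsilon)$ samples, and non-adaptive ones need $\Omega(nk/(\varepsilon\sqrt{\log n}))$. Adaptivity therefore saves a factor $n^{1/4}$, up to powers of $\log n$.

The idea is to ensure that a prediction that is wrong by $r$ votes reveals information about roughly $r/\log^2n$ different voters. A *threshold system* on a finite set $J$ consists of maps $x_1,\dots,x_n:J\to[R]$. Put $\phi_j(v,t)=\mathbf 1[t\le x_v(j)]$. The *rows* of the system are the functions

$$f(j)=\sum_{v=1}^n\phi_j(v,t_v),\qquad(t_1,\dots,t_n)\in[R]^n .$$

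A row counts the votes of a new alternative against the members of $J$, when voter $v$ inserts it at position $t_v$. Let $b=32(\log_2n+5)^2$. The first lemma is a two-norm relative of barycentric spanners (Awerbuch and Kleinberg 2008).

**Lemma 6 (★).** *Let $\mu$ be a distribution of full support on $[n]\times[R]$, and let $0<\eta<1$. There is a set $A\subseteq J$ of size $O(n8^n\eta^{-3})$ such that every $\phi_j$ can be written as $\sum_{l\in A}\alpha_{jl}\phi_l+r_j$, with $\|r_j\|_\infty\le b$ and $\|r_j\|_{L_2(\mu)}\le\eta$.*

We use it inside a multiplicative weights learner in the style of Littlestone and Warmuth (1994).

**Lemma 7 (★).** *Let $T\ge2^{Cn}$ be an integer, and let a threshold system with $R\le T^4$ be known. From $2T$ adaptive evaluations of an unknown row $f$, one can compute $\hat f$ whose expected mean absolute error on $J$ is at most $32bn/T$.*

**Lemma 8 (★).** *For integers $T\ge2^{Cn}$ and $k\ge T^{Cn}$, at most $3kT$ adaptive polls yield $\hat Q$ with $\mathbb E\|\hat Q-Q\|_1=O(b/T)$. The entries of $\hat Q$ are multiples of $1/n$ in $[0,1]$.*

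We then correct $\hat Q$ as in (1), but abandon most polls early and reweight the completed ones (Horvitz and Thompson 1952). Aiyer and Shao (2026) use a related random truncation of repeated comparisons to estimate average utilities.

## 6 Conclusion

A finite electorate with linear preferences improves the rate $k/\varepsilon^2$ to one that is nearly linear in $1/\varepsilon$. The coefficient is $n^{3/2}$ with replacement and $n$ for non-adaptive sampling without replacement. For adaptive sampling without replacement, it is $n^{3/4}$ in the high-accuracy limit.

One case is not fully settled. For adaptive sampling without replacement, with $k>n$ and $\varepsilon<1/n$ outside the extreme range of Proposition 4, our bounds differ by up to $n^{1/4}\sqrt\lambda$. We also do not know whether our fitting steps can be made computationally efficient.

# Supplementary Material

We use symmetrisation, contraction, the sub-Gaussian maximal inequality, and the inequalities of Bernstein and Pinsker in their textbook forms (Boucheron et al. 2013). We also use that the mean of $t$ samples of $e$ deviates from $q_e$ by at least $a$ with probability at most $2\exp(-2ta^2)$, with or without replacement (Hoeffding 1963).

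## A Additional Material for Section 3

### A.1 Proof of Lemma 1

Any $k$ pairs contain a cycle, and no ranking orients a cycle cyclically. So rankings have VC dimension below $k$. For every probability measure $\nu$ and $0<r<1$, their $L_2(\nu)$ covering number at radius $r$ is therefore at most $(C/r)^{Ck}$ (van der Vaart and Wellner 1996, Theorem 2.6.7).

Symmetrise, condition on the sample, and let $\nu$ give $e_u$ mass proportional to $Y_u^2$. Dudley's entropy bound (ibid., Corollary 2.2.8) bounds the conditional expectation by $C\sqrt{k\sum_uY_u^2}$. Jensen's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $L=\lceil6/\xi\rceil$. Cut each ballot into at most $L$ consecutive buckets of size at most $\lceil k/L\rceil$, and sort each bucket by index. This changes at most $K/L$ pairs per ballot. Over all profiles, it produces a set $\mathcal N\subseteq\mathcal P(k,n)$ of size at most $L^{nk}$. Writing $d(Q')=\|Q'-Q\|_2^2$, some $Q'\in\mathcal N$ has $d(Q')\le\|Q'-Q\|_1\le1/L$.

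Let $\hat Q\in\mathcal N$ minimise the squared error on $m$ samples $(e,y)$. For $Q'\in\mathcal N$, the variable $Z=(y-q'_e)^2-(y-q_e)^2$ satisfies $|Z|\le1$, $\mathbb EZ=d(Q')$ and $\mathbb EZ^2\le4d(Q')$. Put $x=\ln(20|\mathcal N|)$. By Bernstein's inequality, with probability at least $0.9$ all the empirical means satisfy

$$|\bar Z-d(Q')|\le\sqrt{8d(Q')x/m}+\frac{4x}{3m}\le\frac{d(Q')}2+\frac{6x}m .$$

Then $d(\hat Q)\le3/L+24x/m$, which is at most $\xi$ for $m\ge48x/\xi$. ∎

### A.3 Proof of Lemma 3

**Part 1.** For even $n$, take $n/2$ pairs of opposite ballots. Every ranking is then a Kemeny ranking.

For odd $n$, name $6\kappa$ of the alternatives $a_1,\dots,a_\kappa,z_1,\dots,z_{5\kappa}$. Let $I=\{a_1,\dots,a_\kappa\}$ and $J=\{z_s:s>4\kappa\}$. Take $(n-3)/2$ pairs of opposite ballots and the following three:

- $z_1\succ\dots\succ z_{5\kappa}$, with $a_i$ inserted directly after $z_{3i}$;
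- $z_{5\kappa}\succ\dots\succ z_1$, with $a_i$ inserted directly before $z_{3\kappa+i}$;
- $z_1\succ\dots\succ z_{5\kappa}\succ a_\kappa\succ\dots\succ a_1$.

Unnamed alternatives come last, in a fixed order, in these three ballots and in $\sigma^\theta$.

Every majority among the named alternatives is by one vote. The majority arcs are $z_s\to z_{s'}$ for $s<s'$, and $a_{i'}\to a_i$ for $i<i'$. Moreover, $a_i\to z_s$ if $3i<s\le3\kappa+i$, and $z_s\to a_i$ otherwise. Consider the directed triangles

$$a_i\to z_{2i+i'}\to a_{i'}\to a_i\qquad(i<i'\le\kappa),$$
$$a_i\to z_s\to z_{s+2\kappa-i}\to a_i\qquad(2i+\kappa<s\le3\kappa+i).$$

Each arc determines its triangle, so the triangles are arc-disjoint. There are $3\kappa-2i$ for each $i$, so every ranking violates at least $\sum_i(3\kappa-2i)$ arcs.

Let $\sigma^\theta$ list the $z_s$ in increasing order. Put $a_i$ directly after $z_{3i}$ if $\theta_i=1$. Put the other $a_i$ after $z_{5\kappa}$, in decreasing order. The violated arcs are exactly these:

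- for $\theta_i=1$, the arcs $a_{i'}\to a_i$ with $i'>i$ and the arcs $z_s\to a_i$ with $s>3\kappa+i$;
- for $\theta_i=-1$, the arcs $a_i\to z_s$.

In both cases there are $3\kappa-2i$. Hence $\sigma^\theta$ is optimal.

**Part 2.** Let a blocky matrix have rectangles $I_1\times J_1,\dots,I_r\times J_r$, and let $Z$ contain all other alternatives. Fix an order within each set, and let a bar denote its reversal. The two ballots

$$I_1J_1\cdots I_rJ_rZ\qquad\text{and}\qquad\bar Z\,\bar I_r\bar J_r\cdots\bar I_1\bar J_1$$

agree exactly on the rectangles. Substituting them for an opposite pair adds $1/n$ to those entries. Exchanging the roles of the $I_l$ and $J_l$ subtracts $1/n$. At least $n/3$ opposite pairs are available. ∎

### A.4 Proof of Lemma 4

**Part 1.** The positive and negative parts of $M$ are each a sum of at most $R$ 0/1 matrices with at most one $1$ per row. Such matrices are blocky.

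**Part 2.** Write $|\cdot|$ for Euclidean length. For every $t$ there are vectors $a_1,\dots,a_{100t}\in\{\pm1\}^t$ with

$$\sum_u|\langle a_u,y\rangle|\ge30t|y|\qquad\text{for all }y\in\mathbb R^t.$$

To see this, choose them uniformly at random. For a unit vector $y$, the bound $\mathbb E\langle a,y\rangle^4\le3$ gives $\mathbb E|\langle a,y\rangle|\ge1/\sqrt3$. By symmetrisation and contraction, the largest shortfall of the empirical mean over unit vectors has expectation at most $2\sqrt{t/(100t)}=1/5$. Finally, $1/\sqrt3-1/5>0.3$.

By separation, for every integer $L\ge1$, each $x\in\mathbb Z^t$ with $|x|\le30Lt$ equals $\sum_uc_ua_u$ with real coefficients $|c_u|\le L$. Round the $c_u$ to adjacent integers, independently and without bias. The remainder is an integer vector of expected squared length at most $100t\cdot t/4$. So some rounding leaves a remainder of length at most $5t$.

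Pad $T$ to a power of two. Apply this step to each row, with $t=T$ and $L=1+\lfloor R/(30T)\rfloor$. Each half of the remainder has length at most $10(t/2)$, so we may recurse on the halves with $L=1$. At $t=1$, an integer of absolute value at most $10$ remains, and ten copies of a unit vector represent it.

Thus all rows are $\{0,\pm1\}$-combinations of one list of $O(R+T\log2T)$ vectors in $\{0,\pm1\}^T$. So $M$ is a sum of that many outer products of $\{0,\pm1\}$-vectors. The positive and negative parts of each product are blocky. ∎

## B Additional Material for Section 4

### B.1 Proof of Lemma 5

We choose absolute constants in this order: a large $A$, a small $\gamma$, and a large $s_0$. Replace $s,T,g,B$ by $\lfloor\gamma s\rfloor,\,2\lfloor\gamma T\rfloor,\,\lfloor g\rfloor,\,\lfloor B\rfloor$. This changes $BT\tau$ by at most a constant factor and ensures

$$p:=\frac sT\le\frac12,\qquad\beta:=\frac A{\sqrt s}\le\frac12,\qquad BT\le\kappa,\qquad\varepsilon\le6\sqrt\gamma\,\frac{g\sqrt s}{nBT}.$$

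**The instance.** In the set $J$ of Lemma 3, choose $B$ disjoint blocks. Each block consists of $T$ groups of $w=\lfloor\kappa/(BT)\rfloor$ alternatives. Independently for each $i\in I$, draw a uniform block $b_i$ and a uniform sign $\theta_i$. For each group $c$ in block $b_i$, independently draw $X_{ic}\in\{0,\pm1\}$ with

$$\Pr(X_{ic}=\pm1)=p(1\pm\beta\theta_i)/2 .$$

Let $S_i$ be the number of nonzero entries in row $i$. Obtain $X^*$ by setting to zero all rows with $S_i>2s$. Since $S_i$ has mean $s$ and variance at most $s$, for either value of $\theta_i$ we have

$$\Pr(S_i>2s)\le1/s,\qquad\mathbb E\big[S_i\mathbf 1[S_i>2s]\big]\le2\operatorname{Var}(S_i)/s\le2.\tag{3}$$

Put $M_{ij}=gX^*_{ic}$ if $j$ lies in group $c$ of block $b_i$, and $M_{ij}=0$ otherwise. The entries of $Q^M$ are multiples of $1/n$ in $[1/3,2/3]$.

Now suppose (R) held. By Lemma 4, the part of $gX^*$ belonging to any one block is a signed sum of $O(\sqrt\gamma\,n)$ blocky matrices. Duplicating columns and forming block-diagonal sums preserve blockiness. So $Q^M\in\mathcal P(k,n)$ by Lemma 3.

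**Step 1: one row.** Fix $i$, all block choices, and all other rows. Call a sample *useful for $i$* if it compares $i$ with a member of block $b_i$. Consider any adaptive procedure that takes at most $t$ such samples, run with the untruncated row $(X_c)=(X_{ic})$. Let $P_\theta$ be the law of its transcript given $\theta_i=\theta$. Let $P_0$ be the law when $\beta$ is replaced by $0$. We claim that

$$\mathrm{KL}(P_0\|P_\theta)\le C\beta^2pt/\tau.\tag{4}$$

The likelihood of a transcript is a product of functions of the individual $X_c$. Under $P_0$, the $X_c$ are therefore independent given the transcript. Let $\mu_c$ be their conditional means. Then $dP_\theta/dP_0=\prod_c(1+\theta\beta\mu_c)$. Since $\mathbb E_0\mu_c=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$\mathrm{KL}(P_0\|P_\theta)\le\beta^2\sum_c\mathbb E_0\mu_c^2 .$$

Fix $c$, and let $R_x$ be the transcript law under $P_0$ given $X_c=x$. Write $H^2(R,R')=\sum(\sqrt R-\sqrt{R'})^2$, which is at most $\mathrm{KL}(R\|R')$. Bayes' formula gives

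$$\mathbb E_0\mu_c^2\le\frac p2\sum\frac{(R_1-R_{-1})^2}{R_1+R_{-1}}\le pH^2(R_1,R_{-1})\le2p\sum_{x=\pm1}H^2(R_0,R_x).$$

Let $\nu_c$ be the expected number of samples comparing $i$ with group $c$ under $R_0$. Since $X_c=0$ has probability at least $1/2$, we have $\sum_c\nu_c\le2t$. So (4) follows once we show that $H^2(R_0,R_x)\le C\nu_c/\tau$.

With replacement, this follows from the chain rule for KL divergence. Each sample comparing $i$ with group $c$ contributes $O((g/n)^2)$, and other samples contribute nothing.

Without replacement, stop the procedure when it has taken $\lceil n/8\rceil$ such samples, and call this event $G$. Until then, the conditional answer probabilities under $R_0$ and $R_x$ lie in $[1/8,7/8]$ and differ by at most $2g/n$. The stopped transcripts thus have squared Hellinger distance $h^2\le C(g/n)^2\nu_c$. Since $R_x(G)\le2R_0(G)+2h^2$ and $R_0(G)\le8\nu_c/n$,

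$$H^2(R_0,R_x)\le h^2+R_0(G)+R_x(G)\le3h^2+24\nu_c/n\le C\nu_c/\tau .$$

This proves (4). Since $\beta^2p=A^2/T$, we can set $t=c_1T\tau$, with $c_1>0$ absolute, so that Pinsker's inequality gives $\mathrm{TV}(P_1,P_{-1})\le0.02$.

**Step 2: all rows.** Suppose the algorithm has budget $N\le0.02\,B\kappa t$ and outputs $\hat\sigma$. Let $N_i$ count its samples that are useful for $i$. Then $\mathbb E\sum_iN_i\le N/B$. This is trivial for $B=1$, and for a non-adaptive algorithm it holds because the queries are independent of the $b_i$. So $\Pr(N_i>t)$ is at most $0.02$ on average over $i$.

Let $\alpha_i$ be the mean of $\hat\sigma_{ij}$ over block $b_i$. The value $\alpha_i\mathbf 1[N_i\le t]$ can be computed by a procedure as in Step 1. Together with (3), this gives

$$\mathbb E[\theta_i\alpha_i]\le\Pr(N_i>t)+0.02+2/s .$$

Hence $Z=\kappa^{-1}\sum_i\theta_i\alpha_i$ has mean at most $0.1$. Markov's inequality for $1+Z\ge0$ yields $\Pr(Z\ge0.9)<0.58$.

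**Step 3: regret.** Let $\sigma_{ic}$ be the mean of $\sigma_{ij}$ over group $c$. With $c$ ranging over block $b_i$, put

$$\Delta=\max_\sigma\Big|\sum_{i,c}\sigma_{ic}(X^*_{ic}-p\beta\theta_i)\Big| .$$

The sum is an average of sums that use one representative per group. By symmetry, $\Delta$ is at most the maximum for one fixed choice of representatives. Lemma 1, conditional on the blocks and signs, and (3) give

$$\mathbb E\Delta\le C\sqrt{k\kappa s}+2\kappa\le C'\kappa\sqrt s,$$

where $C'$ does not depend on $A$. For $A=800C'$, we have $2\Delta\le0.05A\kappa\sqrt s$ with probability at least $0.95$.

Since $\sigma^\theta$ is optimal for $Q^0$,

$$\mathrm{KS}(Q^M,\hat\sigma)-\mathrm{KS}(Q^M,\sigma^\theta)\ge\frac{gw}n\sum_{i,c}(\theta_i-\hat\sigma_{ic})X^*_{ic}\ge\frac{gw}n\big(A\kappa\sqrt s\,(1-Z)-2\Delta\big).$$

With probability at least $0.37>1/3$, this is at least $A\kappa^2g\sqrt s/(40nBT)$, which exceeds $\varepsilon K$ for small $\gamma$. So the algorithm is not $\varepsilon$-PAC. ∎

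### B.2 Proof of Proposition 1

Write $x=1/\varepsilon$.

**Upper bound.** The first term follows from (2). For the third, sample every pair $Cn^2\lambda$ times and round. Each entry is then wrong with probability at most $\max\{k^{-2},\varepsilon^2\}/100$. So either all entries are correct with probability at least $0.99$, or the expected $\|\cdot\|_1$ error is at most $\varepsilon^2/100$. Both suffice.

If the middle term is smallest, then $n^{3/2}\le x\le k\sqrt n$. Hence $x\le k^{3/2}$ and $\ln x=O(\lambda)$. Run Algorithm 1 with $\xi=\varepsilon/\sqrt n$ and $t=\lceil2n^2\ln(200x^2)\rceil$. Each $\bar q_u$ is wrong with probability at most $\varepsilon^2/100$. If the fit succeeds, then $\mathbb EY^2\le2\xi$, and (2) is at most $\varepsilon/20$. By Markov's inequality, the total failure probability is at most $0.2$. Both phases cost $O(n^{3/2}kx\ln x)$.

**Lower bound.** Apply Lemma 5 with $B=1$ and $s=\min\{k,n,x^{2/3}\}$.

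- If $s<n$, take $T=s$ and $g=\max\{1,n\sqrt s/x\}$. Then $sg\le n$ and $T\tau=\min\{sn^2,x^2\}$. Either $s=k$, or $s=x^{2/3}$ and $sn^2\ge s^3=x^2$. So $T\tau\ge\min\{n^2k,x^2\}$.
- If $s=n$, take $g=1$ and $T=\min\{k,x/\sqrt n\}\ge s$. Then $T\tau=\min\{n^2k,n^{3/2}x\}$. ∎

### B.3 Proof of Proposition 2

Again write $x=1/\varepsilon$.

**Part 1.** The outer terms come from (2) and from polling every pair. If the middle term is smallest, then $x\le k$ and $\lambda=\ln x$. Run Algorithm 1 with polls ($t=n$) and $\xi=\varepsilon\sqrt\lambda$. The bias in (2) vanishes, and both phases cost $O(nkx\sqrt\lambda)$.

**Part 3.** Apply Lemma 5 with

$$B=1,\qquad s=T=\min\{k,x,n/\ln n\},\qquad g=\max\{1,n\sqrt s/x\}.$$

The second alternative of (R) holds. Using $nx\ge\min\{x^2,n^2\}$, we get

$$T\tau=\min\{sn,x^2\}\ge\min\{x^2,\,nk,\,n^2/\ln n\}.$$

This proves Parts 2 and 3 unless both $x^2$ and $nk$ exceed $n^2/\ln n$, which we now assume. Take $B=1$, $s=g=\sqrt n$ and $T=\min\{k,x/n^{1/4}\}\ge s$. Then $sg=n$ and $T\tau=\min\{nk,n^{3/4}x\}$. The larger of the two bounds gives Part 3.

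**Part 2.** Under the same assumption, take

$$s=T=n/\ln n,\qquad g=\sqrt n,\qquad B=\min\{k/T,\ x\sqrt{\ln n}/n\}\ge1 .$$

The second alternative of (R) holds, and $BT\tau=\min\{nk,\,nx/\sqrt{\ln n}\}$. ∎

## C Additional Material for Section 5

### C.1 Proof of Proposition 3

Apply the last part of Lemma 5 with $B=1$, $s=T=\min\{k,\varepsilon^{-2}/64\}$ and $g=\max\{1,n\varepsilon\sqrt s\}\le n/8$. Then $T\tau$ equals $\min\{sn^2,\varepsilon^{-2}\}$ with replacement and $\min\{sn,\varepsilon^{-2}\}$ without. For $n\ge64$, these are the claimed minima. ∎

### C.2 Proof of Lemma 6

Use the norm $\max\{\|\cdot\|_\infty/b,\ \|\cdot\|_{L_2(\mu)}/\eta\}$. Greedily choose $j_1,j_2,\dots$ as long as some $\phi_j$ has distance greater than $1$ from the span of the vectors already chosen. It suffices to bound the length of this sequence.

By duality, there are linear functionals $\psi_a$ with $\psi_a(\phi_{j_a})>1$ and $\psi_a(\phi_{j_l})=0$ for $l<a$, of the form

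$$\psi_a(\phi)=\langle y_a,\phi\rangle_{L_2(\mu)}+\sum_{v,t}w_a(v,t)\phi(v,t),\qquad\|y_a\|_{L_2(\mu)}\le\frac1\eta,\qquad\sum_{v,t}|w_a(v,t)|\le\frac1b .$$

Classify the indices $a$ by the vector $\big(\lceil nb\sum_t|w_a(v,t)|\rceil\big)_{v\in[n]}$. Its entries are non-negative integers summing to at most $2n$, so there are at most $\binom{3n}n\le8^n$ classes. Fix a class, of size $D$. Throughout it, $\sum_t|w_a(v,t)|\le p_v$ for some numbers $p_v$ with $\sum_vp_v\le2/b$. We show that $D=O(n\eta^{-3})$.

For a $D\times D$ matrix $U$, let $\|U\|_*$ be the sum of its singular values, and let $S(U)$ be the sum of their square roots. We use three facts.

- $S(U+U')\le S(U)+S(U')$ (McCarthy 1967).
- $S(U)\le\sqrt{\operatorname{rank}(U)\,\|U\|_*}$, by Cauchy–Schwarz.
- If $U_{al}=\langle u_a,u'_l\rangle$ in a Hilbert space, then $\|U\|_*\le D\max_a|u_a|\max_l|u'_l|$.

The matrix $W=(\psi_a(\phi_{j_l}))$, restricted to the class, is triangular with determinant greater than $1$. So $S(W)\ge D$ by the AM–GM inequality. Write $W=W'+W''$, where $W'$ comes from the $y_a$ and $W''$ from the $w_a$.

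**Bounding $W''$.** For each $v$, order the columns by decreasing $x_v(j_l)$. Each set $\{l:t\le x_v(j_l)\}$ is an initial segment. It is therefore a disjoint union of aligned dyadic intervals, with at most one of each length $2^h$.

Collecting the intervals of length $2^h$ gives $W''=\sum_{h,v}W_{h,v}$. Each $W_{h,v}$ factors through at most $D/2^h$ intervals, with row vectors of length at most $p_v$ and column vectors of length at most $1$. Hence $\sum_vW_{h,v}$ has rank at most $D\min\{1,n/2^h\}$, and its $\|\cdot\|_*$ norm is at most $2D/b$. Thus

$$S(W'')\le D\sqrt{2/b}\,\sum_{h\ge0}\min\{1,\sqrt{n/2^h}\}\le D\sqrt{2/b}\,(\log_2n+5)=D/4 .$$

**Bounding $W'$.** Let $L=\lceil100/\eta^2\rceil$, and let $\mu_v$ be the conditional law of $t$ given $v$. For each $v$, group the values $x\in[R]$ by $\lfloor L\,\mu_v(\{1,\dots,x\})\rfloor$. Replace each $x_v(j)$ by a fixed member of its group. This moves $\phi_j$ by at most $\eta/10$ in $L_2(\mu)$. The new vectors have norm at most $1$ and span at most $n(L+1)$ dimensions.

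So $W'=U+U'$, where $\operatorname{rank}(U)\le n(L+1)$, $\|U\|_*\le D/\eta$ and $\|U'\|_*\le D/10$. Altogether,

$$D\le S(W)\le D/4+D/\sqrt{10}+\sqrt{n(L+1)D/\eta},$$

which gives $D=O(n\eta^{-3})$. ∎

### C.3 Proof of Lemma 7

Let $f$ have thresholds $t_1,\dots,t_n$, and put $\eta=T^{-1/4}$. The learner keeps distributions $\mu_v$ on $[R]$, initially uniform. It applies Lemma 6 to $\mu(v,t)=\mu_v(t)/n$ and evaluates $f$ on $A$. Its prediction at $j$ is the integer nearest to $\sum_l\alpha_{jl}f(l)$.

In each of $T$ rounds, it draws a uniform $j\in J$ and evaluates $f(j)$. If its prediction was wrong, it puts

$$G_v=\{t:|r_j(v,t)|>1/(4n)\}.$$

For each nonempty $G_v$, it replaces $\mu_v$ by $\frac12\mu_v+\frac12\mu_v(\cdot\mid G_v)$. It then recomputes $A$ and evaluates $f$ on the new set.

Consider a round, and let $u=|\{v:t_v\in G_v\}|$. We have

$$\Big|f(j)-\sum_l\alpha_{jl}f(l)\Big|=\Big|\sum_vr_j(v,t_v)\Big|\le\frac14+bu .$$

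So a wrong prediction has $u\ge1$ and error at most $2bu$. Chebyshev's inequality gives $\mu_v(G_v)\le16n^3T^{-1/2}$.

The potential $\sum_v\log_2(1/\mu_v(t_v))$ is non-negative and starts at no more than $4n\log_2T$. An update lowers it by at least

$$u\log_2\frac{T^{1/2}}{32n^3}-n\ \ge\ \frac u4\log_2T,$$

because $T\ge2^{Cn}$. The values of $u$ over all wrong predictions therefore sum to at most $16n$.

It follows that the total error is at most $32bn$. At most $16n+1$ sets $A$ are evaluated, at total cost $O(n^28^nT^{3/4})\le T$. Output the predictor used in a uniformly random round. Each test point is independent of the predictor used on it, so the expected mean error is at most $32bn/T$. ∎

### C.4 Proof of Lemma 8

In this proof, set $q_{ii}=1$.

**Finding a threshold system.** Draw a list $J$ of $m=T^3$ independent uniform alternatives, called anchors. For every alternative $i$, let $x_v(i)$ be one plus the number of anchors that voter $v$ ranks strictly above $i$. For $j\in J$, the function $f_i(j)=nq_{ij}$ equals $\sum_v\mathbf 1[x_v(i)\le x_v(j)]$. Thus all $f_i$ are rows of one threshold system with $R=m+1$. At most $V=R^n$ of them are distinct.

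Draw $VT$ independent uniform alternatives and poll each against all anchors. Let $\mathcal F$ be the set of rows seen. A row of frequency $\pi$ is missed with probability $(1-\pi)^{VT}$, and $\pi(1-\pi)^{VT}\le1/(VT)$. So the expected fraction of alternatives with $f_i\notin\mathcal F$ is at most $1/T$.

By exhaustive search, find a threshold system on $J$, with the same $R$, whose rows include $\mathcal F$. The true system shows that one exists.

**Clustering.** Run Lemma 7 on each $f_i$ with this system, aborting if it needs more than $2T$ polls. Assign $i$ to the member of $\mathcal F$ nearest to the output in mean absolute distance, or arbitrarily after an abort. This partitions $[k]$ into at most $V$ clusters.

Let $\delta_i\le1$ be the mean absolute distance from $f_i$ to its assigned row, divided by $n$. If $f_i\in\mathcal F$, passing to the nearest row at most doubles the error. So the average of the $\delta_i$ has expectation at most $(64b+1)/T$.

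Let $d(i,i')$ be the mean of $|q_{ij}-q_{i'j}|$ over $j\in[k]$, and let $d_J(i,i')$ be the mean over the anchors. These $[0,1]$-valued functions of $j$ have at most $V^2$ restrictions to any list of $m$ anchors. Symmetrisation and the maximal inequality show that $\Gamma=\max_{i,i'}|d-d_J|$ has expectation $O(\sqrt{n\log m/m})=O(1/T)$. For $i,i'$ in the same cluster,

$$d(i,i')\le\delta_i+\delta_{i'}+\Gamma .$$

**Filling in the matrix.** From each cluster draw two independent uniform representatives. Write $a(i)$ and $a'(i)$ for those of the cluster containing $i$. Using at most $V^2$ polls, set $\hat q_{ij}=q_{a(i)a'(j)}$ for $i<j$.

Condition on everything before this draw, and let $i,j$ be independent and uniform. Then $a(i)$ and $a'(j)$ are uniform, and $a(i)$ is independent of $(j,a'(j))$. Using $q_{lj}=1-q_{jl}$ for $l\ne j$, we obtain

$$\mathbb E|q_{ij}-q_{a(i)a'(j)}|\le\mathbb E\,d(i,a(i))+\mathbb E\,d(j,a'(j))+\frac2k\le\frac4k\sum_l\delta_l+2\Gamma+\frac2k .$$

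The right side has expectation $O(b/T)$, and restricting to $i<j$ costs a constant factor. The number of polls is at most $2kT+VTm+V^2\le3kT$. ∎

### C.5 Proof of Proposition 4

Apply Lemma 8 with $T=\lceil n^{-1/4}\ln^2n/\varepsilon\rceil$. This costs $3nkT=O(n^{3/4}k\log^2n/\varepsilon)$ samples. With probability at least $0.9$, we have $\|\hat Q-Q\|_1\le\zeta$, where $\zeta=C\ln^2n/T$. Condition on such a $\hat Q$.

For a uniform pair $e$, put $d=q_e-\hat q_e$ and generate $Y$ as follows.

1. Draw $H\in[n]$ with $\Pr(H\ge h)=1/h$, and take a fresh run of $H$ samples without replacement.
2. If $H=n$, or if the sample mean differs from $\hat q_e$ by more than $\sqrt{\ln(2n)/H}$, complete the poll and set $Y=d/\pi$. Here $\pi$ is the overall probability of completion for this pair, which can be computed from $q_e$ and $\hat q_e$.
3. Otherwise set $Y=0$.

Then $\mathbb E[Y\mid e]=d$.

**Cost.** We have $\mathbb EH\le1+\ln n$. If $d=0$, Hoeffding's inequality shows that further samples are taken with probability at most $1/n$. Since $d$ is a multiple of $1/n$, we have $\Pr(d\ne0)\le n\zeta\le1/n$. So one copy of $Y$ costs $O(\log n)$ samples in expectation.

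**Second moment.** Always $\pi\ge1/n$. If $d\ne0$ and $H\ge h_0=\lceil4\ln(2n)/d^2\rceil$, the poll is completed with probability at least $1/2$. Hence $\pi\ge1/(2h_0)\ge d^2/(10\ln2n)$. If $h_0>n$, the same bound follows from $\pi\ge1/n$. The geometric mean of the two lower bounds on $\pi$ gives

$$\mathbb E[Y^2\mid e]=d^2/\pi\le|d|\sqrt{10n\ln2n}.$$

Thus $\mathbb EY^2=O(\zeta\sqrt{n\log n})$. By (2), taking $m=O(k\zeta\sqrt{n\log n}/\varepsilon^2)$ copies gives $\|\tilde Q-Q\|_{\rm ord}\le\varepsilon/2$ with probability at least $0.9$. Their expected cost is $O(n^{3/4}k\log^{3/2}n/\varepsilon)$.

Abort if the cost would exceed ten times this bound, and otherwise return a Kemeny ranking of $\tilde Q$. The total failure probability is at most $0.3$. ∎
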